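# Adaptive Bayesian credible sets in regression: the exact condition on the Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sniekers and van der Vaart studied Gaussian process priors whose eigenvalues decay at an exact polynomial rate. They showed that empirical and hierarchical Bayes scaling gives credible balls that are asymptotically honest over polished tail functions and adapt to a bounded range of smoothness levels. We replace their eigenvalue assumption by a one-sided condition and prove that this condition is necessary: if any choice of the scale gives honest balls of minimax size, then so does the risk-based empirical Bayes method. Coverage holds at the nominal level for every sample size, and over a larger class of functions. For rapidly decaying eigenvalues, including those of the squared exponential kernel on any design in a cube, the sets adapt to all smoothness levels without logarithmic factors. Likelihood-based empirical Bayes then needs an unbounded inflation factor, whose exact order we determine. A modified hyperprior avoids this inflation.

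## 1. Introduction and main result

Suppose that we observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with known design points $x_i$ and independent standard normal errors. We identify a function with the vector of its values at the design points, and write $\|\cdot\|$ for the Euclidean norm. The prior on $f$ is $\sqrt c\,W$, for a centred Gaussian process $W$ and a scale $c>0$.

Let $U\neq0$ be the covariance matrix of $W$ at the design points. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $f_1,\dots,f_n$ are the coordinates of $f$ in a corresponding orthonormal eigenbasis. For given $c$ the posterior distribution is
$$\mathcal N_n(\hat f_c,\,I-\Sigma_c^{-1}),\qquad \hat f_c=(I-\Sigma_c^{-1})Y,\qquad \Sigma_c=I+cU.\tag{1.2}$$
Let $r(c,\eta)$ be the radius of the ball around $\hat f_c$ that has posterior mass $\eta$, and set
$$S(c)=\operatorname{tr}(I-\Sigma_c^{-1}),\qquad N(c)=\#\{j:c\lambda_j\ge1\}.$$

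The scale is chosen from an interval $\mathcal I=[c_-,c_+]$, of which we assume only that $c_-\lambda_n\le1\le c_-\lambda_1$ and $2c_-\le c_+<\infty$. Three methods are studied in [14]. The *risk-based* and *likelihood-based empirical Bayes* methods, (R) and (L), use a minimizer $\hat c$ over $\mathcal I$ of, respectively,
$$Y^T\Sigma_c^{-2}Y+2S(c)\qquad\text{and}\qquad Y^T\Sigma_c^{-1}Y+\log\det\Sigma_c.\tag{1.3}$$
The *hierarchical Bayes* method (G) gives $c$ the inverse Gamma density proportional to $c^{-1-\kappa}e^{-b/c}$ on $\mathcal I$, where $\kappa,b>0$.

We add an *adjusted hierarchical Bayes* method (A). Its prior on $c$ lives on a finite grid, with weights
$$\pi(\{c\})\propto(\det\Sigma_c)^{1/2}e^{-S(c)},\qquad c\in\mathcal I,\quad S(c_+)-S(c)\in\mathbb Z.\tag{1.4}$$
This prior depends on $U$, but not on the observations. Calibrating a prior so that it reproduces a degrees-of-freedom penalty is an idea known from variable selection [5], and is related to exponential weighting of smoothers [4].

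For the empirical Bayes methods put $\hat J=\{\hat c\}$. For the hierarchical methods put $\hat J=[\hat c_1,\hat c_2]$, where the endpoints are the posterior quantiles of $c$ at fixed levels $0<\beta_1<\beta_2<1$. As in [14], the credible sets are
$$\hat C_{\eta,M}=\bigcup_{c\in\hat J}\bigl\{f:\|f-\hat f_c\|<Mr(c,\eta)\bigr\}.\tag{1.5}$$
We take $M\ge1$ and $\eta\in[1/2,1)$. By Lemma 8 below, a smaller $\eta$ can be compensated by multiplying $M$ by a constant times $1/\eta$.

Confidence sets cannot both be honest and adapt over a wide range of smoothness classes (see [11]), so some functions must be excluded.

**Definition 1.** Let $L,\tau\ge1$ and $\rho\ge2$. Each of the following classes consists of the $f$ that satisfy
$$f^T\Sigma_{c_+}^{-1}f\le S(c_+)\tag{1.6}$$
and one further condition. For the *polished tail* class $\mathcal P(L,\rho)$ this is
$$\sum_{j\ge k}f_j^2\le L\sum_{k\le j\le\rho k}f_j^2\qquad\text{for all }k>N(c_-).\tag{1.7}$$
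For the *spectral polished tail* class $\mathcal P'(L,\rho)$ it is
$$\sum_{j:\,c\lambda_j\le1}f_j^2\le L\sum_{j:\,1/\rho\le c\lambda_j\le1}f_j^2\qquad\text{for all }c\in\mathcal I.\tag{1.8}$$
For the *excessive bias* class $\mathcal E(L,\tau)$ it is that some minimizer $k_*$ of $\tau k+\sum_{j>k}f_j^2$ over $N(c_-)\le k\le n$ satisfies $\sum_{j>k_*}f_j^2\le L\tau k_*$.

Condition (1.6) asks that $\mathcal I$ reaches far enough to the right. None of our constants depends on $c_+$. Condition (1.7) goes back to [16] and (1.8) to [14]. The excessive bias restriction is due to Belitser [2]; see [3] for a version with an enlarged penalty. By the minimality of $k_*$, the sum of $f_j^2$ over $k_*<j\le\rho(k_*+1)$ is at most $2\rho\tau k_*$. Hence
$$\mathcal P(L,\rho)\subset\mathcal E(2\rho L,\tau)\qquad\text{for every }\tau.$$
Smoothness is measured as in [14], by
$$\|f\|_{n,\alpha}^2=\frac1n\sum_jj^{2\alpha}f_j^2,\qquad\|f\|_{n,\alpha,\infty}^2=\frac1n\max_jj^{1+2\alpha}f_j^2.$$

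The main theorem of [14] takes $\mathcal I=[\log n/n,n^{m-1}]$ and assumes that
$$\underline\delta\,nj^{-m}\le\lambda_j\le\overline\delta\,nj^{-m}.\tag{1.9}$$
It states that for large $M$ the coverage tends to one, uniformly over polished tail functions with $\|f\|^2/n$ below a small constant. It also states that the diameter has the minimax order for $\alpha<m$ with method (R), and for $\alpha<m/2$ with (L) and (G).

Later results on smoothing splines [13] and credible bands [15] also concern polynomial eigenvalues. Hadji and Szabó [6] consider a sequence version of the squared exponential prior with estimated length scale. They show that its credible balls fail, and restore coverage by logarithmic corrections. Inflation by $\sqrt{\log n}$, or a correction of the radius, is likewise needed for certain sieve and neural network priors [12, 10]. Nonasymptotic coverage with constant inflation is proved in [2], for a specially constructed mixture of truncated series priors. These papers treat particular families of priors, and leave open for which covariance matrices scaling gives honest and adaptive credible sets.

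The answer is the one-sided condition that, for some $K\ge1$ and $m>1$,
$$\lambda_j\le K(k/j)^m\lambda_k,\qquad 1\le k\le j\le n.\tag{1.10}$$
It permits arbitrarily fast decay and arbitrarily large gaps. Set $p=2$ for method (R) and $p=1$ for the other methods. Set $\Gamma=1$ for (R) and (A). For (L) and (G), whenever (1.10) is used, assume that $\lambda_n>0$ and set $\Gamma=\Delta$, where
$$\Delta=1+\max_k\log(\lambda_k/\lambda_{2k\wedge n}).$$

**Theorem 2.** *Assume (1.10). There is a constant $C$, depending only on $K,m,\kappa,\beta_1,\beta_2$, such that the following holds for every $n$ and each of the four methods.*

*(i) If $\tau\ge C\Gamma$ and $M^2\ge CL\tau$, then every $f\in\mathcal E(L,\tau)$ satisfies*
$$P_f(f\in\hat C_{\eta,M})\ge1-(1-\eta)e^{-S(c_-)}\ge\eta.\tag{1.11}$$
*In particular, (1.11) holds on $\mathcal P(L,\rho)$ if $M^2\ge2C^2\rho L\Gamma$.*

*(ii) Let $0<\alpha\le pm/2$, and let $k\le n$ satisfy $c_+\lambda_k\ge1$. If $n\|f\|_{n,\alpha}^2\le k^{1+2\alpha}$ and $\xi\ge1$, then with probability at least $1-4e^{-\xi}$*
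$$(\operatorname{diam}\hat C_{\eta,M})^2\le C'M^2\bigl[\Gamma\,(k+S(c_-))+\xi\bigr].\tag{1.12}$$
*For method (G) the term $\lambda_k$ is added inside the brackets. The constant $C'$ depends in addition on $\alpha,\eta,b$. If $\alpha<pm/2$, then $\|f\|_{n,\alpha}$ may be replaced by $\|f\|_{n,\alpha,\infty}$.*

This contains the theorem of [14] for every $m>1$; the case $m=1$ is discussed in Section 4.1. Indeed, (1.9) gives (1.10) with $K=\overline\delta/\underline\delta$, and $\Delta\le1+\log(2^mK)$. For the interval of [14] we have $S(c_-)\asymp(\log n)^{1/m}$, so that the coverage tends to one. Also $S(c_+)\asymp n$, so that (1.6) holds when $\|f\|^2/n$ is small. Finally, $k\asymp n^{1/(1+2\alpha)}$ gives diameter $\sqrt n\,n^{-\alpha/(1+2\alpha)}$, and $\lambda_k\lesssim k$ if $\alpha\le m/2$.

Condition (1.10) cannot be weakened, even if the scale is chosen by an oracle who knows $f$.

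**Theorem 3 (Necessity).** *Let $\alpha>0$ and $\Lambda\ge1$. Suppose that*
$$P_f\bigl(\exists c>0:\ \|f-\hat f_c\|\le Mr(c,\eta)\le\Lambda\sqrt k\bigr)\ge1/2\tag{1.13}$$
*for every $k\le n$ and every $f$ with $n\|f\|_{n,\alpha}^2\le k^{1+2\alpha}$ that satisfies the inequality in (1.7) at all indices, with $\rho=2$ and $L=2^{1+\alpha}(2+1/\alpha)$. Then (1.10) holds with $m>1$ and $m\ge\alpha$, for constants $K,m$ that depend only on $\alpha$ and $\Lambda$.*

Conversely, let $U$ be nonsingular and satisfy (1.10) with $m\ge\alpha$. Then Theorem 2 with $\mathcal I=[1/\lambda_1,2n^{2\alpha}/\lambda_n]$ shows that method (R) achieves (1.13). For nonsingular $U$ the following are therefore equivalent, with constants free of $n$:

- some choice of scale gives honest credible balls of minimax size over the Sobolev balls in Theorem 3;
- method (R) does so;
- (1.10) holds for some $m>1$ with $m\ge\alpha$.

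Coverage alone, over the class $\mathcal P'$, needs no assumption on the prior.

**Theorem 4 (Arbitrary priors).** *There is a constant $C$, depending only on $\rho,\kappa,\beta_1,\beta_2$, such that (1.11) holds for all four methods, every $n$, every $U$, every $f\in\mathcal P'(L,\rho)$ and $M^2\ge CL$.*

**Example 5 (Exponential eigenvalues).** Take the eigenvectors of discretized Brownian motion, so that (1.7) and the smoothness norms have the same meaning as in [14]. Let $\lambda_j=ne^{-j}$ and $\mathcal I=[1,ne^n]$, with $n\ge3$. Since $\lambda_j/\lambda_k\le e^{1-j/k}$, condition (1.10) holds for every $m$. Methods (R) and (A) are thus honest with one fixed $M$, and attain the minimax rate for *every* $\alpha>0$. In contrast, Theorem 14 below, with $k=\lfloor n^{1/3}\rfloor$, shows that (L) and (G) need $M\gtrsim n^{1/6}$, even when $\|f\|^2\le n$.

**Example 6 (Squared exponential prior).** The squared exponential kernel with a fixed length scale satisfies (1.10) for every $m$, uniformly over all designs in $[0,1]^d$. With methods (R) and (A) the normalized diameter is of the order $n^{-\alpha/(2\alpha+d)}$ on every Hölder ball. On a regular grid, coverage follows from a condition on polynomial approximation that does not involve the eigenvectors. See Section 4.3.

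### 1.1. Organization of the paper

Theorems 2 and 4 are proved in Section 2 for the empirical Bayes methods, and in Section 3 for the hierarchical methods. Section 4 contains the proof of Theorem 3, shows that the factor $\Delta$ is sharp, and treats the squared exponential prior. Section 5 is a discussion. The auxiliary results are proved in Section 6.

### 1.2. Notation

Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $K,m,\kappa,\beta_1,\beta_2$, and may change from line to line. The coordinates $Z_j$ of the error vector in the eigenbasis are independent and standard normal. We write
$$h_j(c)=\frac{c\lambda_j}{1+c\lambda_j},\qquad g_j=1-h_j,\qquad B_p=\sum_jg_j^pf_j^2,\qquad Q_p=\sum_jg_j^p(f_j+Z_j)^2,$$
$$V=\sum_jh_j^2,\qquad\Psi(c)=\log\det\Sigma_c-S(c)=\int_0^cV(v)\,\frac{dv}v.$$
The functions $S,V,\Psi$ increase, while $B_p,Q_p$ decrease, and $B_2\le B_1$. For $t\ge1$ we have $S(tc)\le tS(c)$, $\Psi(tc)\le t^2\Psi(c)$ and $B_1(c)\le tB_1(tc)$. On $\mathcal I$ we have $1\le N\le2S$. We fix $\xi_0\ge\log4$ such that $e^{-\xi_0}<\min(\beta_1,1-\beta_2)$.

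## 2. Empirical Bayes

We set up the four methods together. With the convention that $b=0$ except for (G), define
$$\ell(c)=Q_p(c)+\operatorname{pen}(c)+\frac{2b}c,\qquad D_1(c)=B_p(c)+\frac{2b}c,\qquad D_2=\operatorname{pen}-\sum_j(1-g_j^p),$$
and $D=D_1+D_2$, according to the following table.

| Method | $p$ | $\operatorname{pen}(c)$ | $D_2(c)$ |
|---|---|---|---|
| (R) | 2 | $2S(c)$ | $V(c)$ |
| (L) | 1 | $\log\det\Sigma_c$ | $\Psi(c)$ |
| (G) | 1 | $\log\det\Sigma_c+2\kappa\log(c\lambda_1)$ | $\Psi(c)+2\kappa\log(c\lambda_1)$ |
| (A) | 1 | $2S(c)$ | $S(c)$ |

The functions $\operatorname{pen}$ and $D_2$ are nonnegative and increasing on $\mathcal I$. The empirical Bayes estimators minimize $\ell$. As in [14], we decompose
$$\ell-\|Z\|^2=D+2\sum_jg_j^pf_jZ_j-\sum_j(1-g_j^p)(Z_j^2-1).\tag{2.1}$$
The following three results are proved in Section 6.

**Proposition 7.** *For every $U$, $f$, $\epsilon\in(0,1/2]$ and $\xi>0$ there is an event $\Omega_\xi$ of probability at least $1-4e^{-\xi}$ on which, for all $c>0$ and $p\in\{1,2\}$,*
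$$\Bigl|\sum_j(1-g_j^p)(Z_j^2-1)\Bigr|\le2\epsilon S+\frac{2\xi}\epsilon,\qquad\Bigl|2\sum_jg_j^pf_jZ_j\Bigr|\le\frac12B_p+4\xi.$$

**Lemma 8.** *For all $c>0$ and $\eta\in(0,1)$ we have $r^2(c,\eta)\ge\eta^2S(c)/e$. For $c\in\mathcal I$ and $\eta\ge1/2$ we have $r^2(c,\eta)\asymp S(c)+\log\frac1{1-\eta}$, with universal constants.*

**Lemma 9.** *Assume (1.10) and put $H=2+2K/(m-1)$.*

*(a) If $c\lambda_k\le1$, then $S(c)\le Hk/2$.*

*(b) If $c\in\mathcal I$, then $S(c)\le HN(c)$.*

*(c) If $c\lambda_k\le4$ and $\lambda_n>0$, then $\log(c\lambda_1)\le\log\det\Sigma_c\lesssim\Delta k$.*

We take $\epsilon=1/(24H)$ when (1.10) is assumed, and $\epsilon=1/2$ otherwise. The coordinates of $\hat f_c-f$ are $h_jZ_j-g_jf_j$. Therefore on $\Omega_\xi$, for all $c$,
$$\sum_j(1-g_j^p)Z_j^2\lesssim S+\xi,\qquad\|\hat f_c-f\|^2\lesssim B_2(c)+S(c)+\xi.\tag{2.2}$$

### 2.1. Coverage of the empirical Bayes credible sets

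We treat two settings simultaneously. In *setting I*, condition (1.10) holds and $f\in\mathcal E(L,\tau)$. In *setting II*, the matrix $U$ is arbitrary and $f\in\mathcal P'(L,\rho)$. In the latter setting we put $k_*=\Gamma=1$ for all methods, and constants depend on $\rho$ instead of $K,m$.

Given $\xi\ge1$, call a scale $c\in\mathcal I$ *bad* if
$$B_p(c)>5L\tau\,(S(c)+\xi).$$
The next lemma shows that the criterion at a bad scale can be lowered substantially by increasing the scale.

**Lemma 10.** *Let $\tau/\Gamma$ exceed a sufficiently large constant. For every bad $c$ there is $t\in[2c,c_+]$ such that, on $\Omega_\xi$,*
$$\ell(c)-\ell(c')\ge\frac{\tau}{160}\bigl(k_*+S(c)+\xi\bigr)\qquad\text{for all }c'\in[t/2,t].$$
*For method (G), moreover, $\log(t/c)\lesssim\Gamma k_*$.*

*Proof.* Write $\mu=k_*+S(c)+\xi$. In setting I let $u=\max(c,1/\lambda_{k_*})$, which may be infinite, and $J=\{1,\dots,k_*\}$. In setting II let $u=\rho c$ and $J=\{j:u\lambda_j\ge1\}$. Put $t=\min(4u,c_+)$.

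*Step 1: the cost of moving to $t$.* We claim that
$$S(t)\lesssim\mu,\qquad\operatorname{pen}(t)-\operatorname{pen}(c)\lesssim\Gamma\mu,\tag{2.3}$$
and that the last assertion of the lemma holds. In setting II, and in setting I with $t\le4c$, the ratio $t/c$ is bounded. The claims then follow from $S(t)\le(t/c)S(c)$ and
$$\log\det\Sigma_t-\log\det\Sigma_c=\int_c^tS(v)\,\frac{dv}v\le S(t)\log(t/c).$$
In the remaining case $t\lambda_{k_*}\le4$. Then Lemma 9 gives $S(t)\le4S(t/4)\le2Hk_*$ and $\operatorname{pen}(t)\lesssim\Gamma k_*$. For (G) it also gives $\log(t/c)\le\log(t\lambda_1)\lesssim\Gamma k_*$.

*Step 2: the bias carried by $J$.* We claim that
$$B^\circ:=\sum_{j\in J}g_j(c)^pf_j^2\ge\tau\mu/10.\tag{2.4}$$
Note that $g_j(c)^p\ge1/4$ when $c\lambda_j\le1$. In setting II, condition (1.8) therefore gives $B_p(c)\le4LB^\circ$. This implies (2.4), since $c$ is bad and $\mu\le2(S(c)+\xi)$.

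In setting I, if $k_*\le4(S(c)+\xi)$, then
$$B^\circ\ge B_p(c)-L\tau k_*\ge L\tau(S(c)+\xi)\ge\tau\mu/5.$$
Otherwise $N(c_-)\le N(c)\le2S(c)\le k_*/2$. The minimality of $k_*$ then gives
$$\sum_{N(c)<j\le k_*}f_j^2\ge\tau(k_*-N(c))\ge\tau k_*/2.$$
Thus $B^\circ\ge\tau k_*/8$, and (2.4) follows from $\mu\le5k_*/4$.

*Step 3: the decrease of the bias.* We claim that
$$B_p(c)-B_p(c')\ge\tau\mu/40,\qquad c'\in[t/2,t].\tag{2.5}$$
If $t=4u$, then $c'\ge2c$, and $c'\lambda_j\ge1$ for $j\in J$. Hence $g_j(c')\le\frac34g_j(c)$ on $J$, and (2.5) follows from (2.4). If $t=c_+$, then (1.6) and (2.3) give
$$B_p(c')\le2B_1(c_+)\le2S(t)\lesssim\mu,$$
whereas $B_p(c)\ge\tau\mu/10$. So (2.5) holds for large $\tau$. Since $B_p$ decreases, (2.5) also shows that $t/2>c$.

*Step 4: the noise.* The weights $g_j(c)^p-g_j(c')^p$ lie between $0$ and $1-g_j(t)^p$. Using $(f_j+Z_j)^2\ge f_j^2/2-Z_j^2$, together with (2.2), (2.3) and (2.5), we obtain
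$$Q_p(c)-Q_p(c')\ge\tau\mu/80-C\mu.$$
As $\operatorname{pen}$ increases and $2b/c$ decreases, (2.3) now gives $\ell(c)-\ell(c')\ge\tau\mu/80-C\Gamma\mu$. This is at least $\tau\mu/160$ if $\tau/\Gamma$ is large. ∎

*Proof of Theorems 2(i) and 4 for (R) and (L).* In setting II let $\tau$ be a large constant. Take
$$\xi=\xi_0+S(c_-)+\log\frac1{1-\eta},\tag{2.6}$$
so that $P_f(\Omega_\xi^c)\le(1-\eta)e^{-S(c_-)}$. On $\Omega_\xi$, every $c\in\mathcal I$ that is not bad satisfies
$$\|\hat f_c-f\|^2\lesssim L\tau(S(c)+\xi)\lesssim L\tau\,r^2(c,\eta),\tag{2.7}$$
by (2.2) and Lemma 8. By Lemma 10 a minimizer of $\ell$ is not bad. Hence $f\in\hat C_{\eta,M}$ on $\Omega_\xi$ if $M^2\ge CL\tau$. ∎

### 2.2. Diameter of the empirical Bayes credible sets

Assume (1.10). An index with $c\lambda_j\ge1$ contributes at least $1/4$ to $V(c)$ and at least $\log2-1/2>1/6$ to $\Psi(c)$. By Lemma 9(b), all four methods therefore satisfy $D_2\ge N/6\ge S/(6H)$ on $\mathcal I$. In particular $2\epsilon S\le D_2/2$. Combining (2.1) and Proposition 7, we find that on $\Omega_\xi$
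$$\tfrac12D(c)-C\xi\le\ell(c)-\|Z\|^2\le\tfrac32D(c)+C\xi,\qquad c\in\mathcal I.\tag{2.8}$$
This yields an oracle inequality. For the loss of method (R), inequalities of this type go back to Kneip [7].

**Proposition 11.** *Assume (1.10). For methods (R) and (L), every $f$ and $\xi\ge\xi_0$, we have on $\Omega_\xi$*
$$\sup_{c\in\hat J}\bigl(B_p(c)+S(c)\bigr)\lesssim\inf_{\mathcal I}D+\xi.\tag{2.9}$$

*Proof.* By (2.8), $D(\hat c)\le3\inf_{\mathcal I}D+C\xi$. Furthermore $B_p+S\le6HD$. ∎

*Proof of Theorem 2(ii), for any method that satisfies (2.9).* We may assume $\xi\ge\xi_0$. The diameter is at most twice the supremum over $\hat J$ of $\|\hat f_c-f\|+Mr(c,\eta)$. By (2.2), (2.9) and Lemma 8,
$$(\operatorname{diam}\hat C_{\eta,M})^2\lesssim M^2\Bigl(\inf_{\mathcal I}D+\xi+\log\frac1{1-\eta}\Bigr).\tag{2.10}$$

We evaluate $D$ at $c_0=\max(c_-,1/\lambda_k)\in\mathcal I$. For $j\le k$ we have $g_j(c_0)\le\lambda_k/\lambda_j\le K(j/k)^m$. Hence
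$$B_p(c_0)\le K^p\sum_j\min\{1,(j/k)^{pm}\}f_j^2.$$
The minimum is at most $(j/k)^{2\alpha}$, so $B_p(c_0)\le K^pk$ under the bound on $\|f\|_{n,\alpha}$. If instead $f_j^2\le(k/j)^{1+2\alpha}$ and $2\alpha<pm$, then summing separately over $j\le k$ and $j>k$ again gives a multiple of $k$.

Next, $l=\max\{k,(N(c_-)+1)\wedge n\}$ satisfies $c_0\lambda_l\le1$ and $l\le k+4S(c_-)$. Lemma 9 gives $D_2(c_0)\le\operatorname{pen}(c_0)\lesssim\Gamma l$. Finally, $2b/c_0\le2b\lambda_k$. ∎

## 3. Hierarchical Bayes

For both hierarchical methods the posterior distribution of the scale is
$$\Pi(dc\mid Y)\propto e^{-\ell(c)/2}\,\nu(dc).$$
Here $\nu(dc)=dc/c$ on $\mathcal I$ for (G), and $\nu$ is counting measure on the grid in (1.4) for (A). For the latter method let $\bar c$ be the smallest grid point that is at least $c$. Since $S$ is continuous and strictly increasing, $S(\bar c)\le S(c)+1$. Therefore
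$$\ell(\bar c)\le\ell(c)+2,\qquad D(\bar c)\le D(c)+1.\tag{3.1}$$

### 3.1. Coverage of the hierarchical Bayes credible sets

**Proposition 12.** *In both settings of Section 2.1, if $\tau/\Gamma$ exceeds a sufficiently large constant, then $\Pi(c\text{ is bad}\mid Y)\le e^{-\xi}$ on $\Omega_\xi$.*

*Proof.* For (G), let $q$ be the posterior density relative to $\nu$. Let $\log T=C\Gamma k_*$ be the bound on $\log(t/c)$ from Lemma 10. The interval $[t/2,t]$ has $\nu$-measure $\log2$ and is contained in $[c,Tc]$. So every bad $c$ satisfies
$$q(c)\le2e^{-\tau(k_*+\xi)/320}\,\Pi([c,Tc]\mid Y).$$
By Fubini's theorem, $\int\Pi([c,Tc]\mid Y)\,\nu(dc)\le\log T$. The bad scales thus have posterior mass at most $2C\Gamma k_*e^{-\tau(k_*+\xi)/320}$. This is at most $e^{-\xi}$ for large $\tau/\Gamma$.

For (A), compare a bad grid point $c$ with the grid point $\bar t$. Lemma 10 and (3.1) give
$$\Pi(\{c\}\mid Y)\le\exp\bigl(1-\tau(1+S(c)+\xi)/320\bigr).$$
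The values of $S$ on the grid are spaced by one. So these bounds sum to at most $e^{-\xi}$ for large $\tau$. ∎

*Proof of Theorems 2(i) and 4 for (G) and (A).* Take $\xi$ as in (2.6). By monotonicity, the bad scales form an initial segment of $\mathcal I$. Since $\Pi(c\le\hat c_2\mid Y)\ge\beta_2>e^{-\xi}$, the scale $\hat c_2$ is not bad on $\Omega_\xi$. Now apply (2.7). ∎

### 3.2. Diameter of the hierarchical Bayes credible sets

The next proposition completes the proof of Theorem 2.

**Proposition 13.** *Proposition 11 also holds for (G) and (A).*

*Proof.* Let $c_0$ minimize $D$ over $\mathcal I$, and recall that $D(c_0)\ge1/6$. There is a set of $\nu$-measure at least $\log2$ on which $D\lesssim D(c_0)$. For (A) take $\{\bar c_0\}$ and use (3.1). For (G) take $[c_0/2,2c_0]\cap\mathcal I$ and use the scaling inequalities of Section 1.2.

Furthermore $\int e^{-D/8}\,d\nu\lesssim1$, because $D\ge S$ for (A) and $D(c)\ge2\kappa\log(c\lambda_1)$ for (G). Applying (2.8) in the numerator and denominator of the posterior probability, we obtain
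$$\Pi(D(c)>y\mid Y)\le\exp\bigl(-y/8+C(D(c_0)+\xi)\bigr).$$
This is at most $e^{-\xi}$ for some $y\lesssim D(c_0)+\xi$. By the choice of $\xi_0$, the set $\{D\le y\}$ contains points $c'\le\hat c_1$ and $c''\ge\hat c_2$. As in [14], monotonicity then gives $D(c)\le D_1(c')+D_2(c'')\le2y$ for all $c\in\hat J$. ∎

## 4. On the eigenvalue condition

### 4.1. Necessity

*Proof of Theorem 3.* Given $i,k\le n$, put $E=k(k/i)^{2\alpha}/(1+1/\alpha)$ and define $f$ by
$$f_j^2=Ei^\alpha j^{-1-\alpha}\ \ (j<i),\qquad f_i^2=E,\qquad f_j=0\ \ (j>i).$$
Then $\sum_jj^{2\alpha}f_j^2\le(1+1/\alpha)Ei^{2\alpha}=k^{1+2\alpha}$. The polished tail inequality at an index $l$ is trivial if $2l\ge i$. Otherwise it follows from
$$\sum_{j\ge l}f_j^2\le(2+1/\alpha)E(i/l)^\alpha,\qquad\sum_{j=l}^{2l}f_j^2\ge2^{-1-\alpha}E(i/l)^\alpha.$$

Since $P(|Z_i|\le1)>1/2$, the event in (1.13) intersects $\{|Z_i|\le1\}$. Hence there is a $c$ with $g_i(c)\sqrt E\le\Lambda\sqrt k+1$ and $r(c,\eta)\le\Lambda\sqrt k$. By Lemma 8, for a constant $a_1=a_1(\alpha,\Lambda)\ge1$,
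$$g_i(c)\le a_1(i/k)^\alpha,\qquad S(c)\le a_1k.$$
Let $q=\lceil(2a_1)^{1/\alpha}\rceil$. We use that $c\lambda_i=(1-g_i)/g_i$ and $2h_j\ge\min(1,c\lambda_j)$. It follows that, whenever $qi\le k\le n$, there is a $c$ with
$$c\lambda_i\ge\frac{(k/i)^\alpha}{2a_1}\ge1,\qquad\sum_j\min(1,c\lambda_j)\le2a_1k.\tag{4.1}$$

First let $j\ge3a_1qi$, and apply (4.1) with $k=\lfloor j/(3a_1)\rfloor\ge j/(6a_1)$. Since $j>2a_1k$, the second inequality forces $c\lambda_j<1$. The first then gives
$$\lambda_j\le2a_1(6a_1)^\alpha(i/j)^\alpha\lambda_i.$$
For $i\le j<3a_1qi$ such a bound holds by monotonicity. So the inequality in (1.10) holds with exponent $\alpha$.

Next apply (4.1) with $k=qi$. For $j\ge i$ we have $\min(1,c\lambda_j)\ge\lambda_j/\lambda_i$. Therefore, with $a_2=2a_1q$,
$$\sigma_i:=\sum_{j\ge i}\lambda_j\le a_2i\lambda_i.\tag{4.2}$$
If $qi>n$, then (4.2) is trivially true. Hence $\sigma_{i+1}\le\sigma_i(1-1/(a_2i))$ for every $i$, and by iteration $\sigma_l\le\sigma_i(i/l)^{1/a_2}$ for $l\ge i$. For $j\ge2i$ and $l=\lceil j/2\rceil$ we obtain
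$$\tfrac12j\lambda_j\le\sigma_l\le a_2i\lambda_i(2i/j)^{1/a_2}.$$
Thus the inequality in (1.10) also holds with exponent $1+1/a_2$. Take $m=\max(\alpha,1+1/a_2)$. ∎

Inequality (4.2) uses the hypothesis only for $k=qi$. For $\lambda_j=n/j$ and $k\asymp n^{1/(1+2\alpha)}$ it fails by a factor of order $\log n$. The value $m=1$, which the arXiv version of [14] formally admits, must therefore be excluded from the assertion on the diameter. Coverage for $m=1$ follows from Theorem 4, since under (1.9) polished tail functions satisfy (1.8) (Example 2 of [14]).

### 4.2. Inflation of the likelihood-based sets

The factor $\Delta$ in Theorem 2 reflects a real difference between the methods.

**Theorem 14.** *Assume (1.10) and $\lambda_n>0$. There are constants $\delta>0$ and $T_0\ge1$, depending only on $K,m,b,\beta_2$, with the following property. Suppose that, for some $k$,*
$$T:=\log(\lambda_k/\lambda_{2k\wedge n})\ge T_0,\qquad c_-\lambda_k\le1,\qquad c_+\lambda_n\ge nT.$$
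*Then there is $f\in\mathcal P(8,2)$ with $\|f\|^2\le Tk^2$ such that, for method (L) and $M^2\le\delta(1-\eta)T$,*
$$P_f(f\in\hat C_{\eta,M})\le6e^{-\delta kT}.$$
*The same holds for (G) if $\lambda_k\le k$.*

Consequently, for fixed $\eta$ and $\mathcal I=[1/\lambda_1,n\Delta/\lambda_n]$, the smallest $M\ge1$ that makes (L) honest over $\mathcal P(8,2)$ is of exact order $\sqrt\Delta$.

*Proof.* Put $k'=2k\wedge n$, $c_1=1/\lambda_k$ and $c_2=1/\lambda_{k'}=e^Tc_1$. Both scales belong to $\mathcal I$. For a small constant $\theta\le1/6$ let
$$f_j^2=\theta T\bigl((k/j)^2+k\,1_{j=k'}\bigr).$$
The tail sum from an index $l$ is at most $4\theta Tk^2/l$. If $2l\le n$, then the sum over $l\le j\le2l$ is at least $\theta Tk^2/(2l)$. Moreover $\|f\|^2\le3\theta Tk^2$, whence $B_1(c_+)\le n/2\le S(c_+)$. So $f\in\mathcal P(8,2)$. From $g_j(c_1)\le\min\{1,K(j/k)^m\}$ and $m>1$ we also get $B_1(c_1)\lesssim\theta kT$.

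For $v\in[c_1,c_+]$, Lemma 9(b) and the inequality $vS'(v)\le S(v)$ give
$$V(v)\ge\frac{N(v)}4\ge\frac k8+\frac{vS'(v)}{8H}.$$
Since $S(2c_1)\le Hk$, integration yields, for $c\in[c_2,c_+]$,
$$\Psi(c)-\Psi(2c_1)\ge\frac k8\log\frac c{c_1}+\frac{S(c)}{8H}-Ck.$$
Take $\xi=\theta kT$ and note that $2\epsilon\le1/(8H)$. By (2.1) and Proposition 7, on $\Omega_\xi$ we have, for $c\in[c_2,c_+]$ and $c'\in[c_1,2c_1]$,
$$\ell(c)-\ell(c')\ge\frac k8\log\frac c{c_1}-Ck(1+\theta T)\ge\frac k{16}\log\frac c{c_1},$$
provided that $\theta$ is small and $T_0$ is large. This includes (G), whose additional terms contribute at least $-2b\lambda_k\ge-2bk$ to the left side.

For (L) it follows that $\hat c<c_2$. For (G) it follows that
$$\Pi(c\ge c_2\mid Y)\le\frac1{\log2}\int_{c_2}^\infty(c/c_1)^{-k/32}\,\frac{dc}c=\frac{32\,e^{-kT/32}}{k\log2}<1-\beta_2$$
for large $T_0$. In both cases $\hat J\subset[c_-,c_2)$.

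For $c<c_2$, Markov's inequality and Lemma 9(a) give $r^2(c,\eta)\le Hk/(1-\eta)$. Also $g_{k'}(c)\ge1/2$, so that $\|\hat f_c-f\|^2\ge\theta kT/16$ whenever $|Z_{k'}|\le|f_{k'}|/4$. This last event fails with probability at most $2e^{-\theta kT/32}$. The theorem follows with $\delta=\theta/(32H)$. ∎

### 4.3. The squared exponential prior

Let $U_{ij}=\exp(-a\|x_i-x_j\|^2/2)$, for a fixed $a>0$ and arbitrary points $x_i\in[0,1]^d$. Write $w(x)=e^{-a\|x\|^2/2}$. In this section constants may also depend on $a$ and $d$.

Condition (1.10) concerns ratios of eigenvalues, so upper bounds on the individual eigenvalues do not suffice. The following argument is in the spirit of the singular value bounds of [1].

**Lemma 15.** *For every design and all $k\ge1$, $r\ge0$ and $j\ge k\binom{r+d}d$,*
$$\lambda_j\le\frac{(ad)^r}{r!}\,\lambda_k.$$
*Hence (1.10) holds for every $m>1$, with $K=\sup_{r\ge0}(r+2)^{dm}(ad)^r/r!$.*

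*Proof.* The case $r=0$ is trivial. Let $X$ be the matrix with entries $a\langle x_i,x_j\rangle$, and let $\circ$ denote the entrywise product. Then
$$U=\sum_{i\ge0}(ww^T)\circ X^{\circ i}/i!,$$
and all terms are positive semidefinite. The sum $U_0$ of the terms with $i<r$ has rank at most $\binom{r+d-1}d$. Since $(i+r)!\ge i!\,r!$, we have $U\preceq U_0+X^{\circ r}\circ U/r!$.

By the spectral theorem, $U\preceq U_1+\lambda_kI$ for a positive semidefinite $U_1$ of rank at most $k-1$. The diagonal entries of $X$ are at most $ad$. Schur's product theorem therefore gives
$$U\preceq U_0+\frac1{r!}X^{\circ r}\circ U_1+\frac{(ad)^r}{r!}\lambda_kI.$$
The first two terms on the right have total rank at most
$$\binom{r+d-1}d+(k-1)\binom{r+d-1}{d-1}<k\binom{r+d}d.$$
The min-max principle gives the first assertion. For the second, take $r=\lfloor(j/k)^{1/d}\rfloor-1$ and use $\binom{r+d}d\le(r+1)^d$. ∎

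Theorem 2 thus applies to every design. We can also state the conclusions without reference to the eigenvectors. Let $E_l(f)$ be the Euclidean distance from $f$ to the polynomials of total degree at most $l$, restricted to the design. Call the design *$\Lambda$-regular*, for $\Lambda\ge1$, if
$$\|q\|_\infty\le\Lambda^l\|q\|/\sqrt n\qquad\text{whenever }\deg q\le l\text{ and }1\le l\le n^{1/d}/\Lambda,\tag{4.3}$$
where $\|q\|_\infty$ is the supremum norm on $[0,1]^d$. The equispaced grid has this property; see Section 6.4. Put
$$\gamma_l=(l!)^2/n,\qquad l_n=\lceil\log n\rceil,\qquad\mathcal I=[\gamma_{l_n},\gamma_{3n}].$$

**Theorem 16.** *Consider method (R) or (A) with this interval.*

*(i) For every $\alpha>0$ and fixed $M,\eta$, we have $n^{-1/2}\operatorname{diam}\hat C_{\eta,M}=O_P(n^{-\alpha/(2\alpha+d)})$, uniformly over all designs and over bounded subsets of $C^\alpha[0,1]^d$.*

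*(ii) Let the design be $\Lambda$-regular and let $\rho\ge2$ be an integer. If $M$ and $n$ exceed constants that depend only on $a,d,\Lambda,\rho,\beta_1,\beta_2$, then (1.11) holds for all $f$ with $\|f\|^2\le n$ and $E_{\rho l}(f)\le E_l(f)/2$ for all $l\ge l_n$.*

That a Gaussian kernel with fixed bandwidth can give minimax rates of *estimation* was shown, for random design, by Lin and Reimherr [8, 9]. The condition in (ii) is a polished tail condition in the form used in [12]. The proof of the theorem rests on the following bounds, which are derived in Section 6.4.

**Lemma 17.** *For every design, every $l\ge1$ and every polynomial $q$ of degree at most $l$:*

*(a) $S(\gamma_l)\lesssim l^d$;*

*(b) $E_{3l}(f)^2\le2B_2(\gamma_l)+C^l\|f\|^2/l!$;*

*(c) $B_1(\gamma_{3l})\le2\|f-q\|^2+nC^l\|q\|_\infty^2/l!$.*

*For a $\Lambda$-regular design there is $l_0=l_0(a,d,\Lambda)$ such that also*

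*(d) $S(\gamma_l)\ge l^d/(2\,d!)$ for $l_0\le l\le n^{1/d}/\Lambda$.*

*Proof of Theorem 16.* We have $\lambda_1\ge ne^{-ad/2}$ and $S(c_-)\lesssim(\log n)^d$. So $\mathcal I$ satisfies the assumptions of Section 1 for large $n$. For both methods $D\le B_1+S$.

(i) Take $l=\lceil n^{1/(2\alpha+d)}\rceil$. By Jackson's theorem [17] there is a polynomial $q$ of degree at most $l$ with $\|f-q\|_\infty\le C_{\alpha,d}\|f\|_{C^\alpha}l^{-\alpha}$. Parts (a) and (c) of Lemma 17 bound $D(\gamma_{3l})$ by a multiple of $nl^{-2\alpha}+l^d$. Now apply (2.10).

(ii) Take $\xi$ as in (2.6) and work on $\Omega_\xi$. Let $c\in\hat J$. By (2.9), for a constant $C_0$,
$$B_2(c)\le C_0\Bigl(\inf_{\mathcal I}(B_1+S)+\xi\Bigr).\tag{4.4}$$
Let $l$ be the smallest integer greater than $l_n$ with $c\le\gamma_l$, so that $c\ge\gamma_{l-1}$. Fix an integer $i\ge1$ with $4^i\ge8C_0$, and put $l'=3\rho^il$. Note that for any constant $C$ and all large $n$, we have $nC^j/j!\le1$ for every $j\ge l_n$.

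Suppose that $l'\le n^{1/d}/\Lambda$. The best approximation $q$ of degree $l'$ satisfies $\|q\|\le\sqrt n$, and hence $\|q\|_\infty\le\Lambda^{l'}$. Parts (c) and (b) of Lemma 17 give
$$B_1(\gamma_{3l'})\le2E_{l'}(f)^2+1\le2\cdot4^{-i}E_{3l}(f)^2+1\le\frac{B_2(c)}{2C_0}+3.$$
We insert this in (4.4) and use parts (a) and (d). With constants that now also depend on $\rho$ and $\Lambda$, this yields
$$B_2(c)\lesssim l^d+\xi\lesssim S(\gamma_{l-1})+\xi\le S(c)+\xi.$$

If $l'>n^{1/d}/\Lambda$, then $l-1\ge\lfloor n^{1/d}/(3\rho^i\Lambda)\rfloor$. Part (d) at the latter index gives $S(c)\gtrsim n\ge B_2(c)$.

In both cases (2.2) and Lemma 8 show that $\|\hat f_c-f\|^2\lesssim r^2(c,\eta)$. ∎

## 5. Discussion

The squared credible radius is of the order $S(c)$, whereas the marginal likelihood penalizes a scale by $\log\det\Sigma_c$. Under (1.9) these are comparable. When the eigenvalues fall faster, the penalty is the larger of the two, and the likelihood accepts more bias than the credible ball can absorb. A mismatch of this kind was identified for sieve priors in [12]. Theorems 2 and 14 measure it by $\Delta$, and the prior (1.4) removes it.

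In their example on discrete priors, the authors of [14] ask whether a large $m$ has a hidden cost. For $\lambda_j=n/j^m$ with $m\ge2$, condition (1.10) holds with constant $1$ and exponent $2$. So methods (R) and (A) are honest with an inflation factor free of $m$, while on a sufficiently wide interval (L) needs a factor of order $\sqrt m$.

As in [14], the error variance is known, the norm involves only the design points, and $M$ depends on the constants of the class. We have not optimized the numerical constants. The scales used in Section 4.3 are extremely large, and a stable computation of the corresponding posterior is a separate problem.

## 6. Technical proofs

### 6.1. Proof of Proposition 7

For $|\theta|\le1/4$ we have $\log\mathrm Ee^{\theta(Z_j^2-1)}\le2\theta^2$. Apply the maximal inequality for nonnegative supermartingales to
$$\exp\Bigl(\theta\sum_{j\le k}(Z_j^2-1)-2\theta^2k\Bigr),\qquad\theta=\pm\epsilon/2,$$
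and, with $k$ running downwards, to
$$\exp\Bigl(\pm\frac12\sum_{j\ge k}f_jZ_j-\frac18\sum_{j\ge k}f_j^2\Bigr).$$
With probability at least $1-4e^{-\xi}$ this gives, for all $k$,
$$\Bigl|\sum_{j\le k}(Z_j^2-1)\Bigr|\le\epsilon k+\frac{2\xi}\epsilon,\qquad\Bigl|\sum_{j\ge k}f_jZ_j\Bigr|\le\frac14\sum_{j\ge k}f_j^2+2\xi.$$

We now sum by parts, as is customary for ordered smoothers [7, 4]. The sequence $1-g_j^p$ is nonincreasing in $j$, with values in $[0,1]$. It is therefore a combination of the indicators $1_{j\le k}$ with nonnegative weights of total at most one. Likewise $g_j^p$ is such a combination of the indicators $1_{j\ge k}$. Taking these combinations of the preceding inequalities, and using $\sum_j(1-g_j^p)\le2S$, gives the result. ∎

### 6.2. Proof of Lemma 8

The number $r^2=r^2(c,\eta)$ is the $\eta$-quantile of $X=\sum_jh_jZ_j^2$. By Markov's inequality,
$$\eta\le e^{1/2}\,\mathrm Ee^{-X/(2r^2)}=e^{1/2}\prod_j(1+h_j/r^2)^{-1/2}\le(er^2/S)^{1/2},$$
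which is the first assertion. Similarly, $\mathrm Ee^{X/4}\le e^{S/2}$ gives $r^2\le2S+4\log\frac1{1-\eta}$.

For $c\in\mathcal I$ we have $X\ge Z_1^2/2$. With $\phi$ the standard normal density, it follows that
$$1-\eta\ge P(|Z_1|>\sqrt2r)\ge2\phi(\sqrt2r+1).$$
Thus $\log\frac1{1-\eta}\le2r^2+2$. Finally $r^2\ge1/(8e)$ for $\eta\ge1/2$, by the first assertion. ∎

### 6.3. Proof of Lemma 9

By (1.10), $\sum_{j>k}\lambda_j\le Kk\lambda_k/(m-1)$. Since $h_j\le\min(1,c\lambda_j)$, this proves (a). Part (b) is trivial if $N(c)=n$. Otherwise it follows from (a) with $k=N(c)+1\le2N(c)$.

In (c) the first inequality is clear. The indices $j>k$ contribute at most $\sum_{j>k}c\lambda_j\le4Kk/(m-1)$ to $\log\det\Sigma_c$. For $j\le k$, repeated doubling of the index gives
$$\log(1+c\lambda_j)\le\log5+\log(\lambda_j/\lambda_k)\le\log5+\Delta\bigl(1+\log_2(k/j)\bigr).$$
Sum over $j$ and use $\sum_{j\le k}\log(k/j)\le k$. ∎

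### 6.4. Proof of Lemma 17 and regularity of the grid

*Parts (a) and (b).* The $r$th derivative of the process $t\mapsto W_{tx}$ has variance $(2r-1)!!\,(a\|x\|^2)^r\le(2ad)^rr!$. So the remainder in the Taylor expansion of $W_x$ around $0$, up to degree $r-1$, has second moment at most $(2ad)^r/r!$.

Let $O$ be the orthogonal projection in $\mathbb R^n$ onto the orthocomplement of the polynomials of degree at most $3l$. Taking $r=3l$ and using $(3l)!\ge(l!)^3$, we find
$$\gamma_l\operatorname{tr}(OU)=\gamma_l\,\mathrm E\|OW\|^2\le(2ad)^{3l}/l!.$$
The matrix $F=I-\Sigma_{\gamma_l}^{-1}$ satisfies $F^2\preceq F\preceq I$ and $F\preceq\gamma_lU$. Hence
$$S(\gamma_l)=\operatorname{tr}F\le(3l+1)^d+\gamma_l\operatorname{tr}(OU),$$
which gives (a). Part (b) follows from
$$E_{3l}(f)=\|Of\|\le\|\Sigma_{\gamma_l}^{-1}f\|+\|OFf\|,\qquad\|OFf\|^2\le\gamma_l\operatorname{tr}(OU)\,\|f\|^2.$$

*Parts (c) and (d).* We have $U=\Phi\Phi^T$, where the columns of $\Phi$ are the functions $w(x)x^\beta(a^{|\beta|}/\beta!)^{1/2}$, for $\beta\in\mathbb N_0^d$. Lagrange interpolation at $0,1/l,\dots,1$ in each variable shows that the absolute values of the coefficients of a polynomial $q$ of degree at most $l$ sum to at most $(4e)^{dl}\|q\|_\infty$. Consequently
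$$wq=\Phi\theta\qquad\text{for some }\theta\text{ with }\|\theta\|^2\le C^l\,l!\,\|q\|_\infty^2.\tag{6.1}$$

Let $v(x)=\sum_{i\le l}(a\|x\|^2/2)^i/i!$. Then $v\le e^{ad/2}$. Also $0\le1-wv\le(ad/2)^l/l!$, since $1-wv$ is a Poisson tail probability. Apply (6.1) to the polynomial $qv$, which has degree at most $3l$. Inserting the resulting $\theta$ in the ridge regression identity
$$B_1(c)=\min_\theta\bigl(\|f-\Phi\theta\|^2+\|\theta\|^2/c\bigr)$$
at $c=\gamma_{3l}$ gives (c).

Under (4.3), the vectors $u=wq$ with $\deg q\le l$ form a space of dimension $\binom{l+d}d$. By (6.1) and (4.3), each can be written as $u=\Phi\theta$ with $\|\theta\|^2\le C^ll!\,\|u\|^2/n$, where $C$ now depends on $\Lambda$. Since $\|u\|^2=u^T\Phi\theta\le(u^TUu)^{1/2}\|\theta\|$, we obtain $\gamma_lu^TUu\ge\|u\|^2$ as soon as $l!\ge C^l$. The min-max principle gives $N(\gamma_l)\ge\binom{l+d}d\ge l^d/d!$, which proves (d). ∎

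Finally we verify (4.3) for the grid $\{1/s,\dots,1\}^d$, with $n=s^d$. Let $q$ be a univariate polynomial of degree at most $l$, where $1\le l\le s/4$. Let $\sigma^2$ be the average of $q^2$ over $\{1/s,\dots,1\}$. At least half of these points satisfy $q^2\le2\sigma^2$. Among them we can select $l+1$ points with mutual distances at least $\lfloor s/(2l+2)\rfloor/s\ge1/(8l)$. Lagrange interpolation at these points gives
$$\|q\|_\infty\le\sqrt2\,\sigma\sum_{i=0}^l\frac{(8l)^l}{i!\,(l-i)!}\le\sqrt2\,(16e)^l\sigma.$$
Applying this in each variable in turn yields (4.3) with $\Lambda=(32e)^d$.
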